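# Single-Pull Restless Bandits Beyond the Square-Root Rate: A Horizon-Free Optimality Gap for Scarce Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-pull restless bandit, each arm may be activated at most once. For $N$ classes of $\rho$ arms, a budget of $\rho K$ pulls per round and horizon $T$, Xiong et al. state an average optimality gap of $\tilde O(T/\sqrt{\rho N}+T/\rho^{3/2})$. We give a polynomial-time policy with average gap

$$\tilde O\Big(\frac1{\rho K}+\frac1{\sqrt{\rho N}}\Big)$$

whenever the passive chains have bounded mixing time. The bound is independent of the horizon and of the number of states. The arms may all be different, and the linear program (LP) need be neither non-degenerate nor uniquely solvable. When resources are scarce, with $N\ge\rho K^2$, the rate is $1/\rho$ up to logarithms. Both terms are optimal against the LP bound up to logarithms. The key observation is that a population which is being used up can sustain a constant pull rate only if many arms are nearly indifferent to being pulled.

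**Keywords:** restless bandits, single-pull constraint, degeneracy, mixing time, optimality gap

## 1 Introduction

A restless multi-armed bandit (RMAB) [2] is a collection of Markov decision processes, called arms, that share a per-round activation budget. Xiong et al. [1] introduced the single-pull variant (SPRMAB) for interventions that a recipient can receive only once. Their main theorem bounds the average optimality gap of their single-pull index (SPI) policy by

$$2r_{\max}T\sqrt{\frac{\ln 2\rho}{2N\rho}}+5r_{\max}T\sqrt{\frac{\ln2\rho}{2\rho^3}}.\tag{1}$$

This bound pays for a square-root fluctuation in every round. So do the best guarantees we know for general heterogeneous arms, even under ergodicity [6, 10, 11]. Faster finite-horizon rates are known when the LP is non-degenerate [6, 7, 8], or when the arms are identical and the LP optimum is unique [9]. Their constants depend on the instance and on the horizon. Under scarcity, however, serving the population takes $N/K$ rounds, so the horizon grows with the population. We therefore ask:

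> *Can an efficient SPRMAB policy avoid the square-root loss per round, uniformly over horizons and over heterogeneous, possibly degenerate instances?*

We show that it can. Our contributions are as follows.

- **Policy design.** We average an optimal LP solution over time shifts. This exposes nearly tied decisions in every round, which the policy uses to cancel fluctuations in demand.
- **Optimality gap.** For passive mixing time $\tau$, the average gap is $\tilde O\big(\tau r_{\max}(1/(\rho K)+\sqrt{\tau/(\rho N)})\big)$ for every $T$ (Theorem 1).
- **Tightness.** Neither term can be improved against the LP bound beyond logarithms, and some dependence on $\tau$ is necessary (Theorem 2).

Throughout, $\tilde O$ hides powers of $\log(\rho N)$.

## 2 Motivating Domains and Examples

The maternal health program described in [1] has about 200,000 beneficiaries and places about 1,000 calls a week. The population is thus 200 times the weekly budget. Over a horizon $T=N/K$, the first term of (1) is at least of order $\sqrt{N/\rho}/K$, which grows as resources become scarcer.

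The individual dynamics in such models typically forget their initial state. In the therapy-adherence model of [1], an untreated patient reaches the lowest level within $|\mathcal S|$ rounds. In its maternal health model, the passive chains are unichain and aperiodic for all parameters in $(0,1)$. Our result concerns the regime in which individual arms mix quickly while the population is served slowly.

## 3 System Model and Problem Formulation

Let $n=\rho N$ be the number of arms, $B=\rho K\le n$ the budget, and $H=n/B$. Arm $i$ has a finite state space, time-homogeneous passive and active kernels $P_i$ and $P_i^1$, and rewards $|r_i(s,a)|\le r_{\max}$. Initial states and transitions are independent across arms.

A policy observes all states, pulls at most $B$ arms in each round $t\in[T]$, and never pulls an arm twice. We write $J^\pi$ for its expected total reward. Our upper bounds do not use the class structure.

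**Assumption 1.** There is an integer $\tau\ge1$ such that each $P_i$ has a stationary law $\nu_i$, and every row of $P_i^\tau$ is within total variation distance $1/4$ of $\nu_i$.

Such a $\tau$ exists whenever the passive chains are unichain, as assumed in [1], and aperiodic. We assume nothing about the active kernels.

Let $\|\cdot\|$ denote the $\ell_1$ norm. Any two rows of $P_i^k$ are within total variation distance $2^{-\lfloor k/\tau\rfloor}$ [17, Ch. 4]. Hence a signed measure $e$ with total mass $e(\mathcal S)$ satisfies

$$\|eP_i^k-e(\mathcal S)\nu_i\|\le2^{1-\lfloor k/\tau\rfloor}\|e\|.\tag{2}$$

**Gains.** An arm stays passive after its pull. Relative to never pulling it, a pull in state $s$ at time $t$ therefore gains

$$g_i(s,t)=r_i(s,1)-r_i(s,0)+\sum_{k=0}^{T-t-1}\big[(P_i^1-P_i)P_i^k\,r_i(\cdot,0)\big](s).\tag{3}$$

Thus $J^\pi$ is the reward $J^0$ of never pulling plus the expected sum of the gains of the pulls.

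Let $g_i(s)$ be (3) with the sum taken to infinity. The $k$-th summand is at most $2r_{\max}2^{-\lfloor k/\tau\rfloor}$ in absolute value. So both gains are bounded by $G:=6\tau r_{\max}$, and they differ by at most $G\,2^{-\lfloor(T-t)/\tau\rfloor}$.

**The LP.** A *flow* for arm $i$ consists of nonnegative measures $x_i(t)$ (pulled now) and $y_i(t)$ (left unpulled) with

$$\alpha_i(t):=x_i(t)+y_i(t),\qquad\alpha_i(t+1)=y_i(t)P_i.$$

Write $a_i(t)=\|\alpha_i(t)\|$. The *Markov rule* of the flow pulls with probability $x_i(t,s)/\alpha_i(t,s)$, where $0/0=0$.

A *plan* assigns each arm a flow that starts from its initial law. Its *load* at time $t$ is $\sum_i\|x_i(t)\|$, and its *value* is $\sum_{i,t}x_i(t)\cdot g_i(\cdot,t)$. Let $U^\star$ be the largest value of a plan whose load never exceeds $B$. This is the dummy-state LP of [1] with the dummy states summed out. Every policy induces such a plan, so

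$$J^{Opt}\le J^{LP}:=J^0+U^\star.$$

### 3.1 Existing Policies and a Failure Example

SPI ranks arms by the LP's conditional pull probability multiplied by $r_i(s,1)$. This ranking need not attain (1). We therefore treat (1) as the bound to beat and use no theorem from [1].

**Example 1.** Take $T=K=1$ and two identical classes. State 1 has probability $1/4$, active reward $1/4$ and passive reward $0$. State 2 has probability $3/4$, active reward $1$ and passive reward $7/8$.

The LP pulls all of state 1 and one third of state 2. In at least one class, state 2 then has index at least $1/3$, while state 1 has index $1/4$. About $3\rho/4$ arms therefore precede the state-1 arms. About $\rho/4$ state-1 arms or more are displaced, each at a cost of $1/8$. The average gap is at least $1/64-o(1)$ as $\rho\to\infty$.

Standard randomized rounding, in the spirit of [4, 6], gives a valid baseline. In our policies, an arm *requests* a pull at most once and then retires, whether or not it is served. The *independent policy* lets each arm request according to the Markov rule of an optimal plan, and serves up to $B$ requests per round.

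**Proposition 1.** *The independent policy earns at least $J^{LP}-G\min\{n,BT\}/\sqrt{2B}$.*

### 3.2 Challenge for Extending Existing Methods

Proposition 1 loses order $\sqrt B$ in each busy round. To avoid this loss, a policy needs about $\sqrt B$ arms per round that it can either pull or leave at little cost. Non-degeneracy supplies such arms by assumption [7, 8].

Without that assumption, we must prove that these arms exist. We must also distinguish useful ties from those that only postpone a pull by a few rounds, since the latter return the excess demand almost immediately.

## 4 Proposed Method

Rescale rewards so that $G=1$. The symbol $\lesssim$ hides absolute constants. Put

$$L=10\lceil\log_2(n+1)\rceil,\qquad m=\tau L.$$

The construction is used when $H\ge L^5m$ and $n\ge n_0$. Here $n_0$ is an absolute constant, chosen so that $L$ exceeds the finitely many constants that arise below.

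Consider a *group* of at most $Hb$ of the arms, with its own budget $b\ge L^{11}$. Set

$$W=\big\lceil L^5H/\sqrt b+L^2\sqrt{mH}\,\big\rceil,\qquad\Delta=LW.\tag{4}$$

Then $L^4m\le W\le H$ and $2^{-L}\le n^{-10}$.

**Definition 1 (Stationary plan).** Let $\mathcal T=\{m+1,\dots,T-m\}$. Consider flows indexed by $u\in\mathbb Z$ with $\alpha_i(u)=\nu_i$ for $u\le m+1$, with $x_i(u)=0$ outside $\mathcal T$, and with load at most $b$. The *stationary plan* $(x_i,y_i)$ maximizes $\sum_{i,u}x_i(u)\cdot g_i$ among these flows. Its value is $U^\circ$. Its slack and cumulative gain are

$$\sigma(u)=b-\sum_i\|x_i(u)\|,\qquad R(u)=\sum_{t<u}\sum_i x_i(t)\cdot g_i.$$

**Definition 2 (Shift average).** For a bounded sequence $F$ on $\mathbb Z$, let

$$\bar F(t)=\sum_{z\in\mathbb Z}w_zF(t-z),\qquad w_z=\frac{(1+1/\Delta)^{-|z|}}{2\Delta+1}.$$

Since the kernels are time-homogeneous, $(\bar x_i,\bar y_i)$ is again a flow. Call its Markov rule $\pi_{i,t}$. The *switching cost* between the two plans at time $u$ is

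$$D(u)=\sum_i\|\alpha_i(u)-\bar\alpha_i(u)\|+|R(u)-\bar R(u)|.$$

**Definition 3 (Ties).** We implement a pull probability $\pi$ by pulling with probability $\pi^2$, passing with probability $(1-\pi)^2$, and otherwise declaring a *tie*, which a fair coin settles. Under $\pi_i$, ties at time $t$ have measure $2\kappa_{i,t}$, where $\kappa_{i,t}=\bar\alpha_i(t)\pi_{i,t}(1-\pi_{i,t})$. Define

$$\gamma_i(t)=\sum_s\kappa_{i,t}(s)\Pr\nolimits_{\pi_i}\big(\text{no pull in }(t,t+2m]\ \big|\ \text{state }s\text{ and no pull at }t\big)$$

and $\Gamma(t)=\bar\sigma(t)+\sum_i\gamma_i(t)$. Note that $\Gamma(t)\le b$.

Thus $\Gamma$ counts spare budget together with ties whose effect lasts. The next lemma says that $\Gamma$ is never small, and that switching can be expensive only where $\Gamma$ is large.

**Lemma 1.** *For every $t\in\mathbb Z$:*

*(i) $\Gamma(t)\gtrsim Wb/H$.*

*(ii) Any $\Delta$ consecutive times within distance $2\Delta$ of $t$ include a time $u$ with $D(u)\lesssim L^2W\,\Gamma(t)$.*

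**Remark 1.** Over $W$ busy rounds, a fraction at least $W/H$ of the group is used up. An unchanged rule would then produce fewer pulls. So either the budget becomes slack or the rule changes, and a changing rule disagrees with its own shifts. These disagreements are the ties.

### 4.1 The Shift-and-Cancel Policy

By biasing its ties, a group can offset noise produced elsewhere. Call $\xi\in\mathbb R^T$ *$b$-tame* if, for all $t$,

$$|\xi_t|\le L\sqrt b\qquad\text{and}\qquad|\xi_1+\dots+\xi_t|\le L\sqrt{Hb}.$$

**Proposition 2.** *Suppose the group has a plan of value $U$ and load at most $b$. Let $\xi$ be a mean-zero random sequence, independent of the group's arms, with $\sum_t|\xi_t|\le2n$. Suppose $\xi$ is $b$-tame with probability at least $1-n^{-2}$, and $\xi_t$ is revealed before the group acts at time $t$. Then there is a polynomial-time request rule with the following properties.*

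1. *Given $\xi$, the arms request independently. The conditional expected number $\mu_t$ of requests at time $t$ is computable from $\xi_1,\dots,\xi_t$.*
2. *Always $\mu_t\le2b$. If $\xi$ is $b$-tame, then $\mu_t\le b-\xi_t$.*
3. *The expected total gain of the requests is at least $U-O(L^{12}H+L^9\sqrt{mHb})$.*

The rule is specified in Appendix B.5. A group that cancels noise also creates noise of its own, so we chain groups of geometrically decreasing size.

**Algorithm 1 (Shift-and-cancel, SC).**

1. Compute an optimal plan. If $n<n_0$, $H<L^5m$ or $B<2L^{11}$, use the independent policy and stop.
2. Let $M$ be the largest integer with $2^{-M}B\ge L^{11}$, and put $b_j=2^{-j}B+4$.
3. By repeated halving (Appendix B.6), form disjoint groups $j=1,\dots,M$, where group $j$ has at most $Hb_j$ arms and planned load at most $b_j$. Never pull the leftover arms.
4. In each round $t$, set $\xi_t^0=0$. For $j=1,\dots,M$, run the rule of Proposition 2 on group $j$ with input $\xi^{j-1}$. Let $\xi_t^j$ be its number of requests minus its conditional mean $\mu_t^j$.
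5. Serve all requests of the round, or any $B$ of them if there are more than $B$.

### 4.2 Asymptotic and Non-Asymptotic Optimality

**Theorem 1.** *Under Assumption 1, SC is feasible and runs in time polynomial in $\rho N$, $T$ and the number of states. There is an absolute constant $C$ such that, for all $\rho,T\ge1$ and $N\ge K\ge1$,*

$$\frac{J^{Opt}-J^{SC}}{\rho N}\le\frac{J^{LP}-J^{SC}}{\rho N}\le C\,\tau r_{\max}\log^{13}(2\rho N)\left(\frac1{\rho K}+\sqrt{\frac\tau{\rho N}}\right).\tag{5}$$

**Corollary 1.** *If $N\ge\tau\rho K^2$, the average gap is $\tilde O(\tau r_{\max}/(\rho K))$, uniformly in the horizon and the number of states.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $\rho,K\ge1$ and $N\ge3K$, there are instances with $r_{\max}=1$ and suitable horizons such that, respectively,*

*(i) $\tau=1$ and $\dfrac{J^{LP}-J^{Opt}}{\rho N}\ge c\Big(\dfrac1{\rho K}+\dfrac1{\sqrt{\rho N}}\Big)$;*

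*(ii) $\tau=\lfloor N/K\rfloor$ and $\dfrac{J^{LP}-J^{Opt}}{\rho N}\ge\dfrac c{\sqrt{\rho K}}$.*

**Remark 2 (Comparison).** Take $\tau$ and $K$ bounded, $N=\rho K^2$ and $T=N/K$. Then (1), like any bound of order $T/\sqrt n$, does not tend to zero. Proposition 1 gives $O(\rho^{-1/2})$, and Theorem 1 gives $\tilde O(\rho^{-1})$. For short horizons, Proposition 1 gives an average gap of $O(\tau r_{\max}T/\sqrt{\rho N})$. The better of our two guarantees is therefore never worse than (1) by more than a factor $O(\tau)$.

**Remark 3 (Scope).** Theorem 2 concerns the LP benchmark and does not exclude smaller gaps to $J^{Opt}$. For one fixed instance with $\rho\to\infty$, the rates of [7, 8, 9] are faster than (5) when their hypotheses hold. SC is randomized and is not an index policy. The logarithmic factors are large and unoptimized, so the result is theoretical and we report no experiments.

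## 5 Conclusions

In a time-homogeneous system, the single-pull constraint forces a plan that keeps using its budget to keep changing its rule. These changes supply enough near-ties to absorb fluctuations in demand. For bounded mixing time, this determines the worst-case gap to the LP bound up to logarithms, and a polynomial-time policy attains it. It remains open whether a simple index policy can do the same, and what the exact dependence on $\tau$ is.

## A Related Work

- **Finite-horizon RMABs.** The gap per arm was reduced from $o(1)$ [3] to $O(\log n/\sqrt n)$ [4] and then to $O(1/\sqrt n)$ [5]. Brown and Zhang [6] treat heterogeneous arms and obtain linear dependence on $T$ under an ergodicity condition. The idea of absorbing fluctuations in states where the LP randomizes is from [7, 8]. Yan, Wang and Ying [9] handle degeneracy for identical arms with a unique LP optimum. The works closest to ours are [1], [6] and [9].
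- **Average-reward models.** For fully heterogeneous arms, [10, 11] prove gaps of order $1/\sqrt n$ per arm and per round under mixing assumptions. Gaps of order $1/n$ are studied in [12]. The average-reward criterion cannot distinguish single-pull policies, because they make only finitely many pulls.
- **Online allocation.** Constant regret without non-degeneracy is known for budgets that span the whole horizon [13, 14]. Here there is a separate budget in each round.
- **Tools.** Our partition uses the Beck–Fiala argument [15]. Step 1 of Appendix B.3 uses the performance-difference identity [16]. The ratio bound (6) for two-sided geometric weights is familiar from differential privacy [18].

## B Missing Proofs

### B.1 Proof of Proposition 1

The number $Y$ of requests in a round has mean $\mu\le B$ and variance at most $\mu$. If $\mu\ge B/2$, then $\mathbb E(Y-B)^+\le\sqrt\mu/2\le\mu/\sqrt{2B}$. Otherwise, the inequality $(Y-B)^+\le(Y-\mu)^2/(4(B-\mu))$ gives $\mathbb E(Y-B)^+\le\mu/(2B)\le\mu/\sqrt{2B}$.

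The means sum to at most $\min\{n,BT\}$. The requests have expected gain $U^\star$, and each unserved request costs at most $G$. ∎

### B.2 Properties of the Shift Average

For any nonnegative sequence $F$,

$$\bar F(t+k)\le e^{|k|/\Delta}\bar F(t).\tag{6}$$

Any flow on $\mathbb Z$ satisfies $\alpha(u)=\alpha(u-m)P^m-\sum_{k=1}^m x(u-k)P^k$. By (2),

$$\|\alpha(u)-a(u)\nu\|\le2\big(a(u-m)-a(u)\big)+2^{1-L}a(u-m).\tag{7}$$

For the stationary plan and for its average, the right side sums over the group to at most $3mb$.

Fix an arm and drop its index. Let $c(t)=\|\kappa_t\|\le\|\bar x(t)\|$. For $t'>t$, let $c(t,t')$ be the mass pulled at time $t'$ when the measure $\kappa_t$ is left unpulled at $t$ and then follows $\pi$. By definition,

$$\sum_{j=1}^{2m}c(t,t+j)=c(t)-\gamma(t).$$

**Lemma 2.**

*(a) For $|k|\le4W$, we have $\gamma(t)\le e^{3|k|/W}\gamma(t+k)+2^{-L}\|\bar x(t)\|$.*

*(b) $\sum_{j=1}^{2m}c(t-j,t)\le c(t)-\gamma(t)+O(m/W)\|\bar x(t)\|$.*

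*(c) An arm that follows $\pi$ from any state at time $t-2m$ is pulled at time $t$ with probability $O(1/\Delta)$.*

*Proof.* By (6), a shift by $k$ changes $\kappa=\bar x\bar y/(\bar x+\bar y)$ by a factor of at most $e^{|k|/\Delta}$. It changes $\pi$ and the odds $o=\bar x/\bar y$ by a factor of at most $\vartheta=e^{2|k|/\Delta}$. Since $1+\vartheta o\le(1+o)^\vartheta$, we get

$$1-\pi_{t+k}(s)\ge(1-\pi_t(s))^\vartheta.$$

Suppose the arm avoids a pull along a given path of states with probability $\omega\ge2^{-L}$. After the shift, this probability is at least $\omega^\vartheta\ge2^{-3|k|/W}\omega$. Paths with $\omega<2^{-L}$ contribute at most $2^{-L}$ times the starting mass. Summing over paths proves (a).

The same argument gives

$$c(t-j,t)\le e^{3j/W}c(t,t+j)+2^{1-L}\|\bar x(t)\|\qquad(1\le j\le2m).$$

Summing over $j$ proves (b).

For (c), let $\psi(u,t)$ be the probability of a pull at $t$ when the arm starts from $\nu$ at time $u$. Take $u=t-m+1$. Comparing $\nu$ with $\bar\alpha(u)/\bar a(u)$ and using (6) and (7),

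$$\sum_{t'=u}^{t}\psi(u,t')\le\frac{\bar a(u)-\bar a(u+m)}{\bar a(u)}+\Big\|\frac{\bar\alpha(u)}{\bar a(u)}-\nu\Big\|\lesssim\frac m\Delta.$$

For $0\le k<m$, the path comparison gives

$$\psi(u,t)\lesssim\psi(u-k,t-k)+2^{-L}\le\psi(u,t-k)+2^{-L}.$$

The second inequality holds because an arm started from $\nu$ at time $u-k$ has unpulled measure at most $\nu$ at time $u$. Averaging over $k$ yields $\psi(u,t)\lesssim1/\Delta$.

Finally, start the arm in any state at time $t-2m$. By (2), its unpulled measure at time $u$ is dominated by a law within $2^{1-L}$ of $\nu$. This proves (c). ∎

### B.3 Proof of Lemma 1

Fix $t$ and a lag $1\le j\le W$. Let $p_i(u)=a_i(u)-a_i(u+j)$ be the mass pulled in $[u,u+j)$. Write $\nabla_j^2F(u)=F(u+j)-2F(u)+F(u-j)$.

**Step 1: Comparing each shift with the averaged rule.** Fix an arm. Let $\omega_{t'}(s)$ be the probability that, following $\pi$ from state $s$ at time $t'$, it is not pulled before time $t+j$. Then $\omega_{t+j}=1$ and $\omega_{t'}=(1-\pi_{t'})\beta_{t'}$, where $\beta_{t'}=P\omega_{t'+1}$. Telescoping $\alpha(t'-z)\cdot\omega_{t'}$ over $t'$ gives

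$$p(t-z)-\alpha(t-z)\cdot(1-\omega_t)=\sum_{t'=t}^{t+j-1}\big[x(t'-z)(1-\pi_{t'})-y(t'-z)\pi_{t'}\big]\cdot\beta_{t'}.$$

Take absolute values and average over $z$ with weights $w_z$. Since $\bar x(1-\pi)=\bar y\pi=\kappa$, the right side is then at most $2\sum_{t'}\kappa_{t'}\cdot\beta_{t'}$. The last $2m$ terms are each at most $\|\bar x(t')\|$, and every other term is at most $\gamma(t')$. By Lemma 2(a) and (6), the sum is $O(W\gamma(t)+m\|\bar x(t)\|)$.

Put $q_i=1-\nu_i\cdot\omega_{i,t}\in[0,1]$, and define

$$d(u)=\sum_i|p_i(u)-q_ia_i(u)|,\qquad E_j(u)=d(u)+d(u-j)+\sum_{k=u-j}^{u+j-1}\sigma(k)+mb.$$

Replace $\alpha_i$ by $a_i\nu_i$ using (7), and sum over arms. This gives $\bar d(t)\lesssim W\Gamma(t)+mb$. By (6),

$$\bar E_j(t)\lesssim W\Gamma(t)+mb.\tag{8}$$

**Step 2: Depletion.** We have $q_ia_i(u-j)-q_ia_i(u)=q_ip_i(u-j)$. Hence $p_i(u-j)-p_i(u)$ equals $q_ip_i(u-j)$ up to errors whose absolute values sum to at most $d(u)+d(u-j)$.

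The load never exceeds $b$, so $\sum_i(p_i(u-j)-p_i(u))$ is at most the total slack in $[u,u+j)$. It follows that $\sum_iq_ip_i(u-j)\le E_j(u)$. Also, $p^2/a\le qp+|p-qa|$ whenever $0\le p\le a$. Therefore

$$\sum_i|\nabla_j^2a_i(u)|\le2E_j(u),\qquad\sum_i\frac{p_i(u-j)^2}{a_i(u-j)}\le2E_j(u).\tag{9}$$

Take $j=W$. If $E_W(u)\le Wb/2$, then $\sum_ip_i(u-W)\ge Wb/2$. The group has at most $Hb$ arms, so (9) and Cauchy–Schwarz give $E_W(u)\ge W^2b/(8H)$. If $E_W(u)>Wb/2$, the same bound holds because $W\le H$.

Insert this bound in (8). Since $W^2\ge L^4mH$, the term $mb$ is negligible. This proves (i) and also shows that $mb\lesssim W\Gamma(t)$.

**Step 3: Adjacent windows have similar gains.** We claim that

$$|\nabla_j^2R(u)|\lesssim E_j(u).\tag{10}$$

LP duality gives prices $\lambda_u\ge0$ on $\mathcal T$, equal to zero wherever there is slack, such that each arm's flow is optimal for stopping with payoff $g_i-\lambda_u$. A price above 1 would force zero load, so $\lambda_u\le1$. Put $\lambda_u=1$ outside $\mathcal T$.

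The stopping values $V_i(u)=\max\{g_i-\lambda_u,\,P_iV_i(u+1)\}$ vanish for $u>T-m$ and lie in $[0,1]$. Moreover, $\nu_i\cdot V_i(u)$ is nonincreasing in $u$.

Let $\{u',u''\}=\{u-j,u\}$, in either order. Evaluate both windows at the prices of the window starting at $u''$:

$$Y_i(v)=\sum_{k=0}^{j-1}x_i(v+k)\cdot(g_i-\lambda_{u''+k}),\qquad v\in\{u',u''\}.$$

The Bellman inequalities telescope to

$$Y_i(v)\le\alpha_i(v)\cdot V_i(u'')-\alpha_i(v+j)\cdot V_i(u''+j),$$

with equality at $v=u''$ by optimality. By (7), the right side equals $\delta_ia_i(v)+\eta_ip_i(v)$ up to errors that sum to $O(mb)$, where

$$\delta_i=\nu_i\cdot\big(V_i(u'')-V_i(u''+j)\big)\ge0,\qquad\eta_i=\nu_i\cdot V_i(u''+j)\in[0,1].$$

Let $\theta_i=\min\{1,a_i(u'')/a_i(u')\}$, with $\theta_i=1$ if $a_i(u')=0$. Bound $\theta_iY_i(u')$ by the preceding estimate, and bound $(1-\theta_i)Y_i(u')$ by $(1-\theta_i)p_i(u')$. Up to the same errors,

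$$Y_i(u')\le Y_i(u'')+|p_i(u')-p_i(u'')|+(1-\theta_i)p_i(u').$$

The last term is $0$ if $u'=u$, and it is $p_i(u-j)^2/a_i(u-j)$ if $u'=u-j$.

Now sum over arms and apply (9). The price terms on the two sides differ by at most the total slack in the two windows. So the gain of either window exceeds that of the other by at most $O(E_j(u))$, which is (10).

**Step 4: The switching cost.** Let $F=((a_i)_i,R)$. By (9) and (10), $\|\nabla_j^2F(u)\|\lesssim E_j(u)$. Direct computation gives the identities

$$\Delta(\Delta+1)\nabla_1^2\bar F=\bar F-F,\qquad\nabla_W^2=\Big(W^2+\sum_{j=1}^{W-1}(W-j)\nabla_j^2\Big)\nabla_1^2.$$

Combining them,

$$\bar F-F=\frac{\Delta(\Delta+1)}{W^2}\nabla_W^2\bar F-\sum_{j=1}^{W-1}\frac{W-j}{W^2}\nabla_j^2(\bar F-F).$$

Together with (7), this yields

$$D(u)\lesssim mb+L^2\bar E_W(u)+\frac1W\sum_{j<W}\big(\bar E_j(u)+E_j(u)\big).$$

For $|u-t|\le2\Delta$, we have $\bar E_j(u)\lesssim\bar E_j(t)$ and $w_{t-u}\gtrsim1/\Delta$. By (8), the average of $D$ over any $\Delta$ such times is therefore $O(L^2W\Gamma(t))$. This proves (ii). ∎

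### B.4 Steering One Arm

Moving an extra measure $v_t\kappa_t$ from "pass" to "pull" leads to the linear system

$$h(t)=e(t)\pi_t+v_t\kappa_t,\qquad e(t+1)=(e(t)-h(t))P.\tag{11}$$

Here $h$ is the change in the pulled measure, $e$ is the change in the unpulled measure, and the product $e(t)\pi_t$ is taken state by state.

Call the arm *useful at $t_0$* if $\gamma:=\gamma(t_0)$ and $X:=\|\bar x(t_0)\|$ satisfy $\gamma\ge L^2mX/W>0$.

Let the arm be useful, and let $\varepsilon$ be a sequence that vanishes outside $(t_0,t_0+2W)$. Start (11) from $e(t_0+1)=0$, with $v$, $h$ and $e$ zero earlier. For $t_0<t\le t_0+3W$, choose $v_t$ so that $h(t)$ has total mass $\varepsilon(t)-\varepsilon(t-1)$. This is possible because $c(t)>0$, and $v_t$ is a linear function of the values of $\varepsilon$ up to time $t$.

**Lemma 3.** *If $|\varepsilon(t)-\varepsilon(t-1)|\le\gamma/L$ for all $t$, then $|v_t|\le1$ and $\|h(t)\|\le4X$ throughout. Moreover, $\|e(t_0+3W+1)\|\lesssim2^{-L/2}WX$.*

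*Proof.* Within distance $4W$ of $t_0$, (6) and Lemma 2(a) give $\|\bar x(t)\|\le2X$ and $\gamma(t)\gtrsim\gamma$. Let

$$\chi(t)=\min\big\{1,\ 2^{-L(t-t_0-2W)/(2W)}\big\}.$$

Over $4m$ rounds, $\chi$ changes by a factor $1+O(mL/W)\le2$. We show by induction that $|v_t|\le\chi(t)$ and $\|h(t)\|\le4X\chi(t)$.

Assume these bounds before time $t$. Then $\|e(u)\|\le12WX$ for $u\le t$. The total mass of $e(u)$ is $-\varepsilon(u-1)$. We have $|\varepsilon|\le W\gamma/L$, and $\varepsilon$ vanishes wherever $\chi<1$. Apply (2) to

$$e(u)=e(u-m)P^m-\sum_{k=1}^mh(u-k)P^k.$$

Since $2^{-L}W\lesssim\chi(t)$, we obtain

$$\|e(u)\|\lesssim\chi(t)\,(W\gamma/L+mX)\qquad(t-2m\le u\le t).\tag{12}$$

Unroll (11) for $2m$ rounds. Then $h(t)-v_t\kappa_t$ is the sum of two parts.

- The first part comes from $e(t-2m)$. By Lemma 2(c) and (12), its norm is $O(\|e(t-2m)\|/\Delta)=O(\chi(t)\gamma/L)$.
- The second part comes from $v_{t-2m},\dots,v_{t-1}$. By Lemma 2(b), its norm is at most
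$$\chi(t-2m)\sum_{j=1}^{2m}c(t-j,t)\le\chi(t)\big(c(t)-\gamma(t)+O(mLX/W)\big).$$

Usefulness gives $mLX/W\le\gamma/L$. The prescribed mass of $h(t)$ is at most $\chi(t)\gamma/L$ in absolute value. Hence

$$|v_t|\,c(t)\le\chi(t)\big(c(t)-\gamma(t)+O(\gamma/L)\big)\le\chi(t)c(t).$$

The same estimate gives $\|h(t)\|\le2\chi(t)c(t)\le4X\chi(t)$, which closes the induction. The last claim is (12) at $u=t=t_0+3W+1$. ∎

### B.5 Proof of Proposition 2

Put $A=L^7W\sqrt b$. By (4), $A\lesssim L^{12}H+L^9\sqrt{mHb}$, so it suffices to lose $O(A)$.

**Step 1: Episodes and levels.** For $t_0\in W\mathbb Z$, call $(t_0,t_0+3W]$ an *episode*. It is *interior* if all times within distance $2\Delta$ of $t_0$ lie in $\mathcal T$. Only $O(L)$ non-interior episodes meet $[T]$.

The *level* of an interior episode is $k=\lfloor\log_2\Gamma(t_0)\rfloor$. By Lemma 1(i) and $\Gamma\le b$, only $O(L)$ levels occur. For each of them, set $f_k=2^{-k}L^4\sqrt b$. By Lemma 1(i) and (4),

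$$\sum_kf_k\lesssim\frac{L^4H}{W\sqrt b}\le\frac1L,$$

so $\sum_kf_k\le1$.

By Lemma 1(ii), choose $u_k$ among the $\Delta$ times preceding the first episode of level $k$, and $u_k'$ among the $\Delta$ times following the last one, so that

$$D(u_k)+D(u_k')\lesssim L^2W2^k.$$

Put $I_k=[u_k,u_k')\subset\mathcal T$. Since $mb\lesssim W2^k$,

$$\sum_kf_k\big(D(u_k)+D(u_k')+mb\big)\lesssim A.\tag{13}$$

**Step 2: Sharing the noise.** Extend $\xi$ by zero outside $[T]$, and let

$$Z(t)=\sum_{t'\le t}\xi_{t'},\qquad\zeta_{t_0}(t)=\Big(1-\frac{|t-t_0-W|}W\Big)^+Z(t).$$

Then $\sum_{t_0}\zeta_{t_0}=Z$. For tame $\xi$, the increments $\zeta'_{t_0}(t)=\zeta_{t_0}(t)-\zeta_{t_0}(t-1)$ are at most $2L\sqrt b$ in absolute value, because $W\ge\sqrt H$.

For an interior episode of level $k$, let $\Gamma'=\bar\sigma(t_0)+\sum_{i\text{ useful}}\gamma_i(t_0)$. The omitted arms contribute at most $L^2mb/W\le Wb/(L^2H)$ to $\Gamma(t_0)$. So $\Gamma'\ge\Gamma(t_0)/2$, and hence $f_k\Gamma'\ge L^4\sqrt b/2$. Give each useful arm the target

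$$\varepsilon_i=-\frac{\gamma_i(t_0)}{f_k\Gamma'}\,\zeta_{t_0}.$$

For tame $\xi$, its increments are at most $4\gamma_i(t_0)/L^3$ in absolute value. By Lemma 3 and linearity, the resulting controls are at most $4/L^2$ in absolute value.

Let $v^k_{i,t}$ be the sum of arm $i$'s controls over the episodes of level $k$. At most three episodes overlap, so $|v^k_{i,t}|\le1/L$ for tame $\xi$.

**Step 3: The request rule.** Each arm independently selects level $k$ with probability $f_k$. With the remaining probability, it follows the Markov rule of the given plan.

A level-$k$ arm follows the Markov rule of the stationary plan outside $I_k$, and follows $\pi_i$ inside $I_k$ with one modification. It draws $\ell$ uniformly from $[L]$ in advance. If its $\ell$-th tie occurs at time $t$, it requests with probability $(1+Lv^k_{i,t})/2$, clipped to $[0,1]$.

These requests are tentative. Their conditional mean $\mu'_t$ given $\xi$ is computed by a forward recursion over the level, $\ell$, the number of ties so far, and the state. Let $b_t$ be $b-\xi_t$ clipped to $[0,2b]$. Keep each tentative request independently with probability $\min\{1,b_t/\mu'_t\}$. The arm retires in either case.

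Properties 1 and 2 now hold by construction. The shift averages are finite sums plus geometric matrix series, so the whole rule takes polynomial time.

**Step 4: Comparison with the linear system.** Fix a tame $\xi$. Define the *nominal* request measure of a level-$k$ arm as follows. Outside $I_k$ it is $x_i(t)$. Inside $I_k$ it is $\bar x_i(t)$ plus the terms $h(t)$ of the level-$k$ episodes that contain $t$.

A fixed rule maps an initial measure linearly to its request measures and its final unpulled measure, and it does not increase the total $\ell_1$ norm. The distance between the tentative and nominal measures, summed over time, is therefore at most the sum of the following errors.

- At time $m+1$, the arm's law is within $2^{1-L}$ of $\nu_i$.
- Replacing $\alpha_i(u_k)$ by $\bar\alpha_i(u_k)$, and later $\bar\alpha_i(u_k')$ by $\alpha_i(u_k')$, costs the norms of these two differences.
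- The arm follows $\pi_i$ before and after its $\ell$-th tie. The measure of that tie at time $t$ is $1/L$ times the measure of ties at $t$ that are among the first $L$ under $\pi_i$. If all ties were counted, the bias would move exactly $(Lv^k_{i,t}/2)(2\kappa_{i,t}/L)=v^k_{i,t}\kappa_{i,t}$, as in (11). Each fair tie ends the run with probability $1/2$, so ties beyond the $L$-th have total measure at most $2^{1-L}$. This error is $O(2^{-L})$.
- The nominal measure omits what remains of $e$ after each episode. By Lemma 3 and (6), these remainders total $O(2^{-L/2}\sum_t\|\bar x_i(t)\|)=O(2^{-L/2})$.

Sum over arms and weight level $k$ by $f_k$. By (13), the group's tentative and nominal request measures differ by $O(A)$ in total.

**Step 5: Load.** For $t\in I_k$, the nominal load of level $k$ before control is $f_k(b-\bar\sigma(t))$. At other times it is at most $f_kb$. Arms that selected no level contribute at most $(1-\sum_kf_k)b$.

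An interior episode of level $k$ adds $-(1-\bar\sigma(t_0)/\Gamma')\,\zeta'_{t_0}(t)$ to the load. The part that it does not cancel satisfies

$$\frac{\bar\sigma(t_0)}{\Gamma'}\,|\zeta'_{t_0}(t)|\le\frac{8f_k\bar\sigma(t)}{L^3}.$$

The spare load $f_k\bar\sigma(t)$ covers this for all overlapping episodes. The nominal load is therefore at most

$$b-\xi_t+\sum_{t_0\text{ non-interior}}|\zeta'_{t_0}(t)|.$$

The last term sums over $t\in[T]$ to $O(L^2W\sqrt b)$. By Step 4, the expected number of cancelled requests is $\sum_t(\mu'_t-b_t)^+\lesssim A$.

**Step 6: Gain.** We first show that $U^\circ\ge U-O(mb)$. Take the unpulled measure of the given plan at time $m+1$ and replace it by its minimum with $\nu_i$. By (2), this removes mass at most $2^{1-L}$. Run the given plan's rule on this measure during $\mathcal T$, and leave the rest of $\nu_i$ passive. The result is feasible in Definition 1. It loses at most $2mb$ from the omitted rounds and $O(2^{-L})$ per arm otherwise.

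Evaluated with the gains $g_i$, the nominal gain of level $k$ is $f_k$ times

$$U^\circ+(\bar R-R)(u_k')-(\bar R-R)(u_k),$$

plus the contribution of the terms $h$. On $\mathcal T$, the gains $g_i$ and $g_i(\cdot,t)$ differ by at most $2^{-L}$. By (13) and Steps 4 and 5, the conditional gain for tame $\xi$ is at least

$$U-O(A)+\Lambda(\xi),$$

where $\Lambda$ is the total contribution of the terms $h$. It is a fixed linear function of $\xi$.

Lemma 3 gives $|\Lambda(\xi)|\lesssim n$ for tame $\xi$. Since $\xi/(2n)$ is always tame, $|\Lambda(\xi)|\lesssim n^2$ always. As $\mathbb E\Lambda(\xi)=0$, we obtain

$$\mathbb E[\Lambda(\xi)\mathbf 1_{\text{tame}}]=-\mathbb E[\Lambda(\xi)\mathbf 1_{\text{not tame}}]\ge-O(1).$$

When $\xi$ is not tame, the gain is at least $U-2n$, and this has probability at most $n^{-2}$. Property 3 follows. ∎

### B.6 Proof of Theorem 1

With $G=1$, we must show that $J^{LP}-J^{SC}\lesssim L^{13}(H+\sqrt{\tau n})$.

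**Cases handled by the independent policy.** Its loss is at most $n/\sqrt B=\sqrt{nH}$. If $n<n_0$, this is $O(1)$. If $H<L^5m$, it is at most $L^3\sqrt{\tau n}$. If $B<2L^{11}$, it is at most $n\le2L^{11}H$. From now on, none of these cases holds.

**Forming the groups.** Vectors of $\ell_1$ norm at most 2 can be signed in polynomial time so that every coordinate of their signed sum is at most 4 in absolute value [15].

For completeness, start with all fractional signs equal to zero. Call a coordinate *heavy* if the unfixed vectors have total absolute weight above 2 in it. There are fewer heavy coordinates than unfixed vectors. So we can move the unfixed signs, preserving all heavy coordinates, until another sign reaches $\pm1$. A coordinate changes by at most 4 after it stops being heavy.

Apply this to the vectors $(\|x_i^\star(1)\|,\dots,\|x_i^\star(T)\|,1)$ of the optimal plan. In every coordinate, each sign class is within 2 of half the total. Take one class as group 1 and repeat on the other.

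Group $j$ then has load at most $2^{-j}B+4=b_j$ and at most $2^{-j}n+4\le Hb_j$ arms. At most $2L^{11}H+4$ arms are left over, and ignoring them loses at most that much.

**The noise is tame.** Draw each arm's passive path in advance. An arm is passive until its request and retires afterwards, so $\xi^j$ is independent of the arms in later groups. It has mean zero, and $\sum_t|\xi^j_t|\le2n$.

Condition on $\xi^{j-1}$ and write $b=b_{j+1}$. Group $j$ consists of at most $2Hb$ independent arms, and $\mu_t^j\le4b$. For a centered sum of independent Bernoulli variables,

$$\mathbb E\cosh(\xi_t^j/\sqrt b)-1\le e^{\mu_t^j/b}-1\lesssim\mu_t^j.$$

Markov's inequality gives $\Pr(|\xi_t^j|>L\sqrt b)\lesssim\mu_t^je^{-L}$. These probabilities sum over all $t$ to $O(ne^{-L})$, whatever the horizon.

For the partial sums, note that the cumulative number of requests and its conditional mean $F(t)\le n$ are both nondecreasing. Mark the first and last time at which $\lfloor F\rfloor$ takes each of its values. There are at most $2(n+1)$ marks.

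Each arm requests at most once. By Hoeffding's inequality, the deviation at a mark exceeds $L\sqrt{Hb}/2$ with probability at most $2e^{-L^2/4}$. By monotonicity, the deviation at any other time exceeds the largest deviation at a mark by at most 1.

Hence $\xi^j$ is $b_{j+1}$-tame with probability at least $1-n^{-2}$. By induction on $j$, Proposition 2 applies to every group.

**Total bound.** If all the sequences $\xi^j$ are tame, the number of requests in round $t$ is

$$\sum_{j=1}^M(\mu_t^j+\xi_t^j)\le\sum_{j=1}^M(b_j-\xi_t^{j-1}+\xi_t^j)\le B-2^{-M}B+4M+L\sqrt{b_M}\le B.$$

The last step uses $L^{11}\le2^{-M}B<2L^{11}$ and $M\le L$. So every request is served, except on an event of probability at most $Ln^{-2}$. That event costs $O(1)$ in expectation. Summing property 3 over the groups gives

$$J^{LP}-J^{SC}\lesssim L^{11}H+\sum_{j=1}^M\big(L^{12}H+L^9\sqrt{mHb_j}\big)\lesssim L^{13}H+L^{10}\sqrt{\tau n}.$$

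Multiplying by $G/n$ gives (5). ∎

### B.7 Proof of Theorem 2

A binomial variable $Y$ with variance $v\ge1/2$ has fourth central moment at most $3v^2+v$. Hölder's inequality then gives

$$\mathbb E(Y-\mathbb EY)^+=\mathbb E(\mathbb EY-Y)^+\ge\sqrt v/5.\tag{14}$$

In all the instances below, passive rewards are zero and transitions do not depend on the action. Any arms not mentioned have zero rewards. A *rare* arm is good with probability $p$, independently in each round. It pays 1 if pulled while good, and 0 otherwise.

**A total gap of order $\sqrt n$.** Let $h=\lfloor N/(3K)\rfloor$ and $T=2h$. Take $2Bh$ rare arms with $p=1-2^{-1/T}$, and $Bh$ steady arms that pay $1/2$ whenever they are pulled.

Pulling each rare arm when it is first good has load at most $B\ln2$ and uses $Bh$ pulls in expectation. The steady arms fill the remaining capacity exactly. Hence $U^\star\ge3Bh/2$.

Let $Y\sim\mathrm{Bin}(2Bh,1/2)$ count the rare arms that are ever good. Any policy earns at most $\frac12\big(Y+\min\{2Bh,Y+Bh\}\big)$. By (14), the gap is at least $\frac12\mathbb E(Bh-Y)^+\gtrsim\sqrt n$.

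**A total gap of order $H$.** Make all arms rare with $p=1/H$. Take $T=1+\lfloor\eta H/\sqrt B\rfloor$ with $\eta=1/10$. Pulling each arm when it is first good is feasible in the LP, so $U^\star$ is at least the expected number of arms that are ever good.

The number $Y_t$ of arms that are first good at time $t$ is binomial. Its mean lies in $[B-\eta\sqrt B,B]$ and its variance is at least $B/2$. By (14),

$$\mathbb E(Y_t-B)^+\ge\Big(\frac1{5\sqrt2}-\eta\Big)\sqrt B\gtrsim\sqrt B.$$

At least $(Y_t-B)^+$ of these arms are not pulled at time $t$. Each of them is never good again with conditional probability at least $1-p(T-1)\ge1/2$. The gap is thus $\Omega(T\sqrt B)=\Omega(H)$.

Both instances have $\tau=1$. Taking the one with the larger gap proves (i).

**Slow mixing.** Let $T=h=\lfloor N/K\rfloor$. Take $Bh$ arms that start uniformly on $\{1,\dots,h\}$ and move from $s$ to $\max\{s-1,0\}$. A pull pays 1 in state 1 and nothing otherwise. Assumption 1 holds with $\tau=h$, and $U^\star=Bh$.

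The number of arms in state 1 in each round is $\mathrm{Bin}(Bh,1/h)$. By (14), every policy loses $\Omega(\sqrt B)$ per round against the LP. The total gap is $\Omega(h\sqrt B)=\Omega(n/\sqrt B)$, which proves (ii). ∎
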